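# The exact low-degree threshold for high-dimensional clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even, Giraud and Verzelen located, up to polylogarithmic factors, the separation that low-degree polynomials need to cluster $n$ points from $K$ isotropic Gaussians in dimension $p\ge n$. We determine this separation exactly for Gaussian random means. We assume that the degree $D$ is polylogarithmic with $D\gg\log n$, and that $K\le n^{6/7}$ grows faster than every power of $\log n$. The threshold for the squared separation is
$$\Delta_D^2=\sqrt{\frac{ep}{D}}\ \max_{z>0}\ z\exp\Big(-\frac{n}{DK^2}(e^z-1-z)\Big).$$
Below $(1-\varepsilon)\Delta_D^2$, polynomials of degree $D$ explain a vanishing fraction of the variance of the partnership matrix. Above $(1+\varepsilon)\Delta_D^2$, an explicit polynomial explains almost all of it. The formula reduces to the spectral threshold when $DK^2\ll n$, and to $\sqrt{ep/D}\,\log(DK^2/n)$ when $DK^2\gg n$. The lower bound holds up to $K=n$. For $K\ge n^{1/2+\delta}$, it shows that the rate $\sqrt{p\log n}$ of single linkage is optimal in the low-degree sense, logarithm included.

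## 1 Introduction

**Set-up.** We observe independent vectors $Y_i\sim\mathcal N(\mu_{k_i},I_p)$, $i=1,\dots,n$, with unknown labels $k_i\in[K]$ and unknown means. The squared distances between the means are about $2\Delta^2$. The goal is to estimate the partnership matrix $M_{ij}=\mathbf 1_{k_i=k_j}$.

**The missing logarithms.** For $p\ge n$ and balanced clusters, relaxed $K$-means [12] or single linkage clusters in polynomial time when
$$\Delta^2\gtrsim\sqrt{pK^2/n}\wedge\sqrt{p\log n}.\tag{1}$$
Even, Giraud and Verzelen [1] proved that polynomials of degree $D$ fail when
$$\Delta^2\ll D^{-6}\big(\sqrt{pK^2/n}\wedge\sqrt p\big).\tag{2}$$
Evidence of hardness requires $D\gg\log n$, so (1) and (2) are several powers of $\log n$ apart. The authors list this as the first limitation of their analysis. It raises two questions.

1. How far can (2) be raised?
2. Can a low-degree lower bound reach (1)?

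**Our contribution.** We answer both questions for Gaussian random means, $p\ge n$, polylogarithmic $D\gg\log n$, and super-polylogarithmic $K\le n^{6/7}$.

1. We prove that polynomials of degree $D$ fail below $(1-\varepsilon)\Delta_D^2$. This part holds up to $K=n$.
2. We construct a polynomial of degree at most $D$ that succeeds above $(1+\varepsilon)\Delta_D^2$. Hence even the constant in the lower bound is optimal.

| $DK^2/n\to0$ | $DK^2/n\to u\in(0,\infty)$ | $DK^2/n\to\infty$ |
|:-:|:-:|:-:|
| $\sqrt{pK^2/n}$ | $\sqrt{ep/D}\,\max_z ze^{-(e^z-1-z)/u}$ | $\sqrt{ep/D}\,\log(DK^2/n)$ |

*Asymptotic value of the threshold $\Delta_D^2$.*

The answer to the second question is therefore yes for $K\ge n^{1/2+\delta}$, and no for $K\asymp\sqrt n$.

**Literature review.** The closest work is [2], which extends [1] to smaller dimensions. For few clusters it reaches the spectral (BBP) threshold $\sqrt{pK^2/n}$ predicted in [11], so our lower bound is already known when $K^2/n$ is polylogarithmically small. In that regime, Even [3] shows that a path count improves on the trivial correlation above the BBP threshold. For many clusters, all these lower bounds stay below $\sqrt p$ by a polylogarithmic factor. For instance, [3, Theorem 2] requires $\Delta^4<p/D^9$ when no data are missing. The recent results [4, 5] concern lower dimensions and are tight up to polylogarithmic or subpolynomial factors.

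Sohn and Wein [7] prove sharp low-degree thresholds for estimation in other models. Those thresholds do not depend on the degree. Trade-offs between signal and degree are known, up to logarithms, for sparse PCA [13] and the planted submatrix [7]. Block models with many communities are studied in [8, 9].

We use the cumulant bound of Schramm and Wein [6], and we condition on the labels as in [2]. Our decomposition into blocks is in the spirit of Mayer expansions. Estimators based on paths and subgraph counts come from [10, 9], and we give each edge its own coordinate as in [5].

**Outline and notation.** Section 2 states the lower bound, Section 3 the upper bound, and Section 4 discusses them. The proofs are in the appendices. We write
$$\nu=\frac n{K^2},\qquad u=\frac D\nu,\qquad \ell=\log\frac1\nu,\qquad\lambda^2=\frac{\Delta^4}p,\qquad\psi(y)=e^y-1-y.$$
From now on, $z$ is the maximizer in the definition of $\Delta_D$. It solves $z\psi'(z)=u$. For a multigraph $G$, $|G|$ is the number of edges and $G!$ is the product of the factorials of the edge multiplicities. We write $\partial Z$ for the set of vertices outside $Z$ that have a neighbour in $Z$.

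## 2 Low-degree lower bound

We use the Gaussian version of the prior of [1], which is also the prior of [2].

**Definition 1.** The labels $k_i$ are i.i.d. uniform on $[K]$. Independently, the means $\mu_k$ are i.i.d. $\mathcal N(0,p^{-1}\Delta^2I_p)$.

By exchangeability, it suffices to estimate $x=M_{12}$. Define
$$MMSE_{\le D}=\inf_{\deg f\le D}\mathbb E\big[(f(Y)-x)^2\big],\qquad\Gamma_D=1-\frac{MMSE_{\le D}}{\operatorname{Var}(x)}.$$
Thus $\Gamma_D\in[0,1]$ is the fraction of the variance explained at degree $D$. Our asymptotic statements assume
$$n\to\infty,\quad p\ge n\ge K,\quad\frac{\log K}{\log\log n}\to\infty,\quad\frac D{\log n}\to\infty,\quad D\le(\log n)^{O(1)}.\tag{A}$$

**Theorem 1.** *Let $2\le K\le n$, $p\ge1$ and $D\ge2$.*

*(i) If $K\ge2e^{12+6z}D^{46}$ and $\rho:=(1+D/p)\Delta^4/\Delta_D^4<1$, then*
$$\Gamma_D\le\frac{12\,e^{2z}}{K(1-\rho)}.$$

*(ii) If $L:=\log\frac{K^2}{2nD^6}>0$ and $\bar\rho:=(1+D/p)\frac{D\Delta^4}{epL^2}<1$, then*
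$$\Gamma_D\le\frac{16}{1-\bar\rho}\Big(\frac{D^3}{\sqrt n}+K\bar\rho^{\,D/32}\Big).$$

*In particular, under (A), if $\Delta^2\le(1-\varepsilon)\Delta_D^2$ for a fixed $\varepsilon>0$, then $\Gamma_D\to0$.*

**Sketch of the proof.** We bound $\Gamma_D$ by a sum of squared cumulants $c_G^2$ indexed by multigraphs on the points. The leading term of a nonzero cumulant on $v$ vertices is $K^{-(v-1)}$, and its vertices other than $1,2$ have degree at least two. Counting multigraphs with these degrees produces $\psi$, and then $\Delta_D$.

The other terms must be controlled without losing a constant factor per edge, since that would move the threshold. We group them by the cycle rank $j$ of an auxiliary graph. Each unit of $j$ gains a factor $1/K$. After an exact cancellation along the paths of this graph, only $O(j)$ vertices carry a combinatorial cost.

## 3 A matching polynomial

**Theorem 2.** *Assume (A) and $K\le n^{6/7}$. If $\Delta^2\ge(1+\varepsilon)\Delta_D^2$ for a fixed $\varepsilon>0$, then $\Gamma_D\to1$.*

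**Sketch of the proof.** For a loopless multigraph $G$ on the points, let
$$P_G(Y)=\Big(\frac p{\Delta^2}\Big)^{|G|}\ \operatorname*{avg}_{j}\ \prod_{ab\in G}Y_{a,j(ab)}Y_{b,j(ab)},$$
where $j$ runs over the injections of the edges into $[p]$. Parallel edges count as distinct. Let $S$ be a uniform $s$-subset of $\{3,\dots,n\}$, and let $G$ be a random connected multigraph on $V=S\cup\{1,2\}$ with at most $D/2$ edges. Our estimator is
$$f(Y)=K^s\,\mathbb E_{S,G}\big[P_G(Y)\big].\tag{3}$$
For $u\to0$, $G$ is a cycle. For moderate $u$, it is a uniform 2-connected graph with a sparse expander added. For large $u$, it is a Poisson multigraph with typical cuts. In each case the law of $G$ has the entropy that appears in the lower bound. Its connectivity makes partial overlaps between two copies negligible in $\mathbb E f^2$.

## 4 Discussion

### 4.1 Comparison with polynomial-time procedures

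Let $p\ge n$ and $n^{1/2+\delta}\le K\le n$, and suppose that $\Delta^2=o(\sqrt{p\log n})$. If $D/\log n\to\infty$ slowly enough, Theorem 1 gives $\Gamma_D\to0$. So the whole rate of single linkage is necessary in the low-degree sense.

If $K=n^\beta$ with $1/2<\beta\le6/7$, the critical degree is
$$(e+o(1))\,(2\beta-1)^2\,\frac{p\log^2n}{\Delta^4},$$
whenever this quantity lies in the range of degrees allowed by (A).

For $K\asymp\sqrt n$, the rate (1) has order $\sqrt p$, whereas $\Delta_D^2\sim\sqrt{ep/D}\,\log D=o(\sqrt p)$. Under this prior, no lower bound at degree $D\gg\log n$ can match (1).

### 4.2 Limitations

The theorems concern polynomials and the Gaussian prior. Direct evaluation of (3) takes quasi-polynomial time, and we do not claim a polynomial-time algorithm at $\Delta_D$. We also do not know whether the constant $\sqrt e$ is attained when $K>n^{6/7}$.

## Appendix A. Proof of Theorem 1

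Under (A), every subsequence has a further subsequence in one of three regimes.

* **Regime I:** $u\to0$. Then $z\sim\sqrt u$ and $\Delta_D^4\sim p/\nu$.
* **Regime II:** $u$ is bounded below by a positive constant, and $u\le D^{O(1)}$. Then $1\lesssim z\lesssim\log D$.
* **Regime III:** $\ell/\log D\to\infty$. Then $z\sim\ell$ and $\Delta_D^4\sim ep\ell^2/D$.

In Regimes I and II, $e^z\le D^{O(1)}$, so the last assertion of the theorem follows from (i). In Regime III, $L\sim\ell$, so it follows from (ii). It remains to prove (i) and (ii).

### A.1 Reduction to cumulants of the labels

For a loopless multigraph $G$ on $[n]$, put
$$c_G=\operatorname{cum}\big(x,(M_{ab})_{ab\in G}\big),\qquad W_d=\sum_{|G|=d}\frac{c_G^2}{G!},\qquad\lambda_+^2=\lambda^2(1+D/p).$$

**Lemma 1.** $\ \Gamma_D\le2K\sum_{1\le d\le D/2}\lambda_+^{2d}W_d$.

*Proof.* Let $X$ have rows $\mu_{k_i}$. For $\alpha\in\mathbb N^{n\times p}$, let $\kappa_\alpha$ be the joint cumulant of $x$ and $\alpha_{ij}$ copies of each $X_{ij}$. Theorem 2.2 of [6] states that
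$$\mathbb E[x^2]-MMSE_{\le D}\le\sum_{|\alpha|\le D}\kappa_\alpha^2/\alpha!.$$
As formal series, $\sum_\alpha\kappa_\alpha\xi^\alpha/\alpha!=\mathbb E[xe^{\langle\xi,X\rangle}]/\mathbb E[e^{\langle\xi,X\rangle}]$. Integrate over the means. The diagonal terms cancel in the ratio, leaving
$$\sum_G\frac{c_G}{G!}\prod_{ab\in G}\frac{\Delta^2}p\langle\xi_a,\xi_b\rangle.$$
The part of degree $2d$ has coefficient tensor $T=\frac{(\Delta^2/p)^d}{2^dd!}\,C\otimes\Omega$, where $\Omega=I_p^{\otimes d}$ and $C_{a_1b_1\dots a_db_d}=\operatorname{cum}(x,M_{a_1b_1},\dots,M_{a_db_d})$.

Give polynomials the inner product $\langle\xi^\alpha,\xi^\beta\rangle=\alpha!\,\mathbf 1_{\alpha=\beta}$. The squared norm of this part is
$$\sum_{|\alpha|=2d}\kappa_\alpha^2/\alpha!=\sum_{\pi\in\mathfrak S_{2d}}\langle T,\pi T\rangle.$$
We have $|\langle C,\pi C\rangle|\le\|C\|^2=2^dd!\,W_d$ and $\langle\Omega,\pi\Omega\rangle\ge0$. Moreover, $\sum_\pi\langle\Omega,\pi\Omega\rangle$ is the squared norm of $(y_1^2+\dots+y_p^2)^d$, which equals $2^dd!\,p(p+2)\cdots(p+2d-2)$. The display is therefore at most $\lambda_+^{2d}W_d$. Finally, $\kappa_0=1/K$ and $\operatorname{Var}(x)\ge1/(2K)$. ∎

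### A.2 Decomposition into blocks

Fix $1\le d\le D/2$ and $G$ with $d$ edges. Let $H$ be $G$ with an additional edge $12$. Let $V$ be the vertex set of $H$, and $v=|V|$.

Call a set of edges *nonseparable* if it cannot be split into two nonempty sets sharing at most one vertex. In such a split, the two families of variables $M_{ab}$ are independent. Indeed, they are independent given the label of the shared vertex, and their laws do not depend on that label. Hence $c_G=0$ unless $H$ is nonseparable, which we now assume. Then $H$ has minimum degree at least two, and $v\le d+1\le D$.

The *blocks* of an edge set are its maximal nonseparable subsets. The expectation of a product of variables $M_{ab}$ is the product of $K^{-(|T|-1)}$ over the vertex sets $T$ of the blocks.

Let $\mathcal Q$ be a partition of the edges of $H$ into nonseparable *pieces*, with vertex sets $T_1,\dots,T_b$. The bipartite incidence graph $I$ between pieces and vertices is connected, and its cycle rank is
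$$j(\mathcal Q)=\sum_i(|T_i|-1)-(v-1).$$
Call a family of pieces *acyclic* if it spans no cycle of $I$. This holds exactly when its members are the blocks of their union. Grouping the moment-cumulant formula by blocks gives
$$c_G=\sum_{\mathcal Q}\varphi(\mathcal Q)K^{-(v-1)-j(\mathcal Q)},\qquad\varphi(\mathcal Q)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!,\tag{4}$$
where $\pi$ runs over the partitions of the pieces into acyclic families.

Write $W_d(V)$ for the contribution of the vertex set $V$ to $W_d$.

### A.3 Proof of (i)

If $\mathcal Q$ has one piece, then $j=0$ and $\varphi=1$. Otherwise, delete from $I$ the vertices that lie in a single piece. Since $H$ is nonseparable, the remaining graph has minimum degree at least two, so $j\ge1$.

Its *branch nodes* are its nodes of degree at least three. If it is a cycle, we instead choose two vertices of $H$ on it as branch nodes. There are at most $2j$ branch nodes, joined by at most $3j$ paths. Form a *class* from each branch piece, and one from the interior pieces of each path that has any. There are $q\le5j\wedge D$ classes.

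**Lemma 2.** $|\varphi(\mathcal Q)|\le D^{10j}$.

*Proof.* Whether a family $B$ is acyclic depends only on the classes that it contains entirely. By Möbius inversion,
$$\mathbf 1_{B\text{ acyclic}}=\sum_{\mathcal S}a_{\mathcal S}\mathbf 1_{\bigcup\mathcal S\subseteq B},$$
where $\mathcal S$ runs over sets of classes, $a_\emptyset=1$ and $|a_{\mathcal S}|\le2^{|\mathcal S|}$. Introduce commuting variables with $y_Q^2=0$, one for each piece. Then $\varphi$ is the coefficient of $\prod_Qy_Q$ in
$$\log\sum_{B\text{ acyclic}}y^B=\sum_Qy_Q+\log\sum_{\mathcal S}a_{\mathcal S}\,y^{\bigcup\mathcal S}.$$
There are at least two pieces, so only the last term contributes. Expanding it over partitions of the classes gives $|\varphi|\le q^q2^q\le(2D)^{5j}\le D^{10j}$. ∎

We next count the partitions $\mathcal Q$. Number the classes, and let $b_a$ be the number of classes touching the vertex $a$. Define the *pattern* as the set of pairs $(a,r)$ such that $b_a\ge2$ and class $r$ touches $a$.

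A vertex with $b_a\ge2$ is a branch node or is adjacent to a branch piece. Each end of a path therefore accounts for at most two pairs, and
$$\sum_{a:\,b_a\ge2}b_a\le12j.\tag{5}$$
Given $V$ and $j$, there are at most $(D^2+1)^{12j}\le D^{36j}$ patterns.

**Lemma 3.** *Given $H$, at most $\prod_ab_a^{\deg_H(a)/2}$ partitions $\mathcal Q$ have a given pattern.*

*Proof.* Each class is acyclic, since a path that starts and ends at the same vertex of $H$ would separate $H$. So $\mathcal Q$ is recovered by taking blocks, once we know the class of each edge.

Group the edges into *fragments*, by linking edges that meet at a vertex with $b_a=1$. Each fragment lies in one class, and there are at least two classes. By nonseparability, each fragment contains two vertices $a,a'$ with $b_a,b_{a'}\ge2$. It thus has at most $\sqrt{b_ab_{a'}}$ possible classes. A vertex $a$ lies in at most $\deg_H(a)$ fragments. ∎

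The sum of $1/G!$ over multigraphs with degrees $(d_a)$ is at most $(2d-1)!!/\prod_ad_a!$, as one sees by pairing half-edges. Here $d_a\ge2$ for $a\ne1,2$. For a fixed pattern and $0<y\le z$, it follows that
$$\begin{aligned}\sum_G\frac{\prod_ab_a^{\deg_H(a)}}{G!}&\le\frac{(2d-1)!!}{y^{2d}}\prod_{a=1,2}b_ae^{b_ay}\prod_{a\ne1,2}\psi(b_ay)\\&\le\frac{(2d-1)!!}{y^{2d}}\,e^{2z}\psi(y)^{v-2}e^{12j(2+z)}.\end{aligned}$$
The second line uses (5) and $\psi(by)\le b^2e^{(b-1)y}\psi(y)$. The latter follows from $\psi(y)=y^2\int_0^1(1-t)e^{ty}dt$.

Apply Minkowski's inequality to (4), summing over $j$ and over patterns. By assumption, $\sum_j(D^{46}e^{12+6z}/K)^j\le2$. Hence
$$W_d(V)\le4K^{-2(v-1)}(2d-1)!!\,y^{-2d}e^{2z}\psi(y)^{v-2}.$$
There are at most $n^{v-2}/(v-2)!$ sets $V$ of size $v$, and $(2d-1)!!\le\sqrt2\,(2d/e)^d$. Therefore
$$W_d\le\frac{6e^{2z}}{K^2}\Big(\frac{2d}{ey^2}\Big)^de^{\nu\psi(y)}.$$
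Take $y=z\sqrt{2d/D}$, so that $\psi(y)\le(2d/D)\psi(z)$. This gives $\lambda_+^{2d}W_d\le6e^{2z}K^{-2}\rho^d$, and Lemma 1 proves (i). ∎

### A.4 Proof of (ii)

List the pieces so that the first contains the additional edge and each later one meets the union of its predecessors. Put $R=v-1+j$. Then $|\varphi|\le b^b\le D^R$. There are at most $D^{2R}$ lists $(T_1,\dots,T_b)$ on $V$: encode each set by a path through it, and mark the first edge of each path.

Let $N_{aa'}$ count the sets of the list that contain the pair $aa'$. A list arises from at most $\prod_{aa'\in G}N_{aa'}$ partitions, and
$$\sum_{|G|=d}\frac1{G!}\prod_{aa'\in G}N_{aa'}^2=\frac{\|N\|_2^{2d}}{d!}.$$
Put $t_i=|T_i\cap\bigcup_{r<i}T_r|$, so that $\sum_{i\ge2}(t_i-1)=j$. Every repeated occurrence of a pair lies in one of these intersections. Thus
$$\|N\|_2\le\binom v2^{1/2}+\sum_{i\ge2}\binom{t_i}2^{1/2}\le\frac v{\sqrt2}+j.$$
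Minkowski's inequality gives
$$W_d(V)^{1/2}\le\sum_{j\ge0}\Big(\frac{D^3}K\Big)^{v-1+j}\frac{(v+\sqrt2j)^d}{\sqrt{2^dd!}}.$$

Fix $0<t\le L$, and use $y^d\le(2d/(et))^de^{ty/2}$ and $d!\ge(d/e)^d$. Both $D^3e^{t/\sqrt2}/K$ and $nD^6e^t/K^2$ are at most $1/2$. Summing over $j$ and then over $V$ yields
$$\lambda_+^{2d}W_d\le\frac{8D^6e^{2t}}{K^2}\Big(\frac{2d\lambda_+^2}{et^2}\Big)^d.$$
For $d\le D/32$, take $t=L/4$ to obtain the bound $8D^3\bar\rho^{\,d}/(K\sqrt n)$. For larger $d$, take $t=L$ to obtain $8\bar\rho^{\,d}$. Lemma 1 proves (ii). ∎

## Appendix B. Proof of Theorem 2

### B.1 The second moment

Given the labels, the columns of $Y$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=I_n+(\Delta^2/p)M$. Hence $\mathbb E[P_G\mid k]=\prod_{ab\in G}M_{ab}$. Since $G$ is connected on $s+2$ vertices, $\mathbb E[xf]=1/K$. Thus $\mathbb E(f-x)^2=\mathbb Ef^2-1/K$, and it suffices to prove $K\,\mathbb Ef^2\le1+o(1)$.

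We call $1$ and $2$ the *roots*. Our graphs never contain an edge between them. Let $(S',G')$ be an independent copy of $(S,G)$, with vertex set $V'$. Put $O=V\cap V'$ and $w=|O|-2$. A given value of $w$ has probability at most $(D^2/n)^w$.

If two edges $ab\in G$ and $a'b'\in G'$ use the same coordinate, Wick's formula adds $\Sigma_{aa'}\Sigma_{bb'}+\Sigma_{ab'}\Sigma_{ba'}$ to the product $\Sigma_{ab}\Sigma_{a'b'}$. Any $r\le D$ prescribed disjoint coincidences have probability at most $(1+o(1))p^{-r}$. After normalization, and for each orientation of the two edges, the additional terms are of three types.

| Type | Requires | Weight | New edges |
|---|---|---|---|
| matched | $a=a'$, $b=b'$ | $\lambda^{-2}$ | none |
| half-matched | $a=a'$ (the *pivot*) | $\Delta^{-2}$ | $bb'$ |
| switched | nothing | $p^{-1}$ | $aa'$, $bb'$ |

Each new edge, possibly a loop, stands for a factor $M$.

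A *configuration* is a set of disjoint pairs of edges, one from $G$ and one from $G'$, with one of at most eight terms chosen for each pair. Let $t,i_1,i_2$ count the pairs of the three types. Call the last two types *irregular*, and put $i=i_1+i_2$. The *residual graph* on $V\cup V'$ consists of the unpaired edges and the new edges. Let $c$ be its number of components. Averaging over the labels gives
$$K\,\mathbb Ef^2\le(1+o(1))\ \mathbb E\sum_{\text{configurations}}\lambda^{-2t}\Delta^{-2i_1}p^{-i_2}K^{w+c-1}.\tag{6}$$

The *trivial* term, with $w=0$ and no pairs, contributes at most $1$ to the expectation. We show that the other terms contribute $o(1)$. The right side decreases with $\Delta$, so we take $\Delta^2=(1+\varepsilon)\Delta_D^2$. We treat the three regimes of Appendix A separately.

The first two regimes use the following lemma. Let $Z$ be the set of vertices of $O$ with no incident residual edge, and define the *surplus*
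$$\sigma=w+2+i_1+2i_2-c.$$

**Lemma 4.** *If $G$ and $G'$ are 2-connected, then, with neighbours taken in $G$,*
$$|\partial Z|\le|\partial Z\cap O|+i\le|O\setminus Z|+i\le2\sigma.$$

*Proof.* An edge at a vertex of $Z$ is either matched, or half-matched with that vertex as pivot. This proves the first inequality. The second is immediate.

Give each residual component one token for each vertex of $O$ and each new edge in it. There are $\sigma+c$ tokens. Each vertex of $Z$ is a component with one token. The third inequality follows if every other component $C$ has at least two.

Suppose first that $C$ misses $O$ and, by symmetry, that it meets $V$. At least two edges of $G$ leave $C\cap V$. They are paired, and their ends in $C$ lie outside $O$. They therefore give two new edges in $C$.

Suppose next that $C\cap O=\{a\}$ and that $C$ has no new edge. Then all edges at $C\setminus\{a\}$ are unpaired. If this set were nonempty, $a$ would be a cut vertex of $G$ or $G'$. So $C=\{a\}$ and $a\in Z$. ∎

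### B.2 Regime I

Let $G$ consist of two internally disjoint paths from $1$ to $2$, each with $\lfloor D/4\rfloor$ edges, through uniformly random points. Here $\nu\ge1$ and $\lambda^2=\tau/\nu$ with $\tau\to(1+\varepsilon)^2$. Since $p\ge n$, we have $\Delta^2\ge K$ and $p\ge K^2$.

A *shape* specifies which positions on the two cycles hold the same point, together with a configuration. It has probability at most $(1+o(1))n^{-w}$. Its contribution to (6) is therefore at most
$$(1+o(1))\,\nu^{t-w}\tau^{-t}K^{1-\sigma}.$$

A maximal matched segment is either the whole cycle, or ends at pivots or vertices of $O\setminus Z$. Any vertex of $O$ on no such segment is also a pivot or lies in $O\setminus Z$. By Lemma 4, there are thus $D^{O(\sigma+1)}$ shapes of surplus $\sigma$. We always have $t\le w+2$, and $t\le w$ unless one of the two paths is entirely matched.

Shapes with $t\ge D/8$ contribute at most $n^{3+o(1)}\tau^{-D/8}=o(1)$. Shapes with $t<D/8$ and $\sigma\ge2$ contribute at most $\sum_{\sigma\ge2}D^{O(\sigma)}K^{1-\sigma}=o(1)$.

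Finally, let $t<D/8$ and $\sigma\le1$. Then $|Z|\le t+i\le D/8+2$. If $Z\ne\emptyset$, Lemma 4 forces $Z$ to be a single arc with $O\setminus Z\subseteq\partial Z$. The arc $Z\cup\partial Z$ would then contain both roots, and it is too short for that. So $Z=\emptyset$, and Lemma 4 gives $w=i=0$. This is the trivial term.

### B.3 Regime II

Here $\nu$, $\lambda$ and their inverses are at most $D^{O(1)}$, and $K=n^{1/2+o(1)}$. Each term of (6) is at most
$$D^{O(i)}\lambda^{-2t}K^{2w+1-\sigma}.\tag{7}$$
Put $s=\lfloor\nu\psi(z)\rfloor$ and $h=\lceil\log^3D\rceil$.

**Lemma 5.** *There is a family $\mathcal G$ of simple 2-connected graphs on $V$, without the edge $12$, such that:*

*(a) each has between $D/2-O(D/\log^2D)$ and $D/2$ edges;*

*(b) both roots have degree $h^4$, and no degree is larger;*

*(c) every $A\subseteq S$ with $|A|\le s/2$ satisfies $|A|\le O(h^3)\,|\partial A\cap S|$;*

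*(d) $|\mathcal G|\ge e^{-o(D)}(D/e)^{D/2}z^{-D}\psi(z)^s$.*

*Proof.* We use the following consequence of the enumeration formula of [14]. If $d/s-1$ is bounded below by a positive constant and $d=O(s\log s)$, the number of labelled simple 2-connected graphs with $s$ vertices and $d$ edges is
$$e^{O(\log^2s)}\,(2d-1)!!\,\min_{y>0}y^{-2d}\psi(y)^s.$$

Take $d=\lfloor D/2-D/\log^2D\rfloor$. The function $g(y)=y\psi'(y)/\psi(y)$ increases from $2$ to $\infty$, and $g(y)\sim y$ at infinity. We have $2d/s\sim g(z)$, so the formula applies. Its minimizer solves $g(y)=2d/s$, and so $y/z\to1$. The logarithm of $y^{-2d}\psi(y)^s$ is convex in $\log y$, with slope $sg(z)-2d=o(D)$ at $z$. The count is therefore at least the right side of (d).

By pairing half-edges, the number of these graphs with some degree above $h$ is at most
$$(2d-1)!!\,y^{-2d}\psi(y)^{s-1}\,s\sum_{r>h}y^r/r!.$$
The last sum is at most $e^{-h}$, so these graphs are a vanishing fraction. Discard them.

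Place each remaining graph on $S$, and partition $S$ into connected *cells* of size between $h$ and $2h^2$. To do so, repeatedly cut off a minimal descendant subtree of size at least $h$ from a rooted spanning tree, and attach the remainder to an adjacent cell. Choose one vertex in each cell, and add the missing edges of a bounded-degree expander on these vertices. Finally, join each root to $h^4$ vertices of $S$.

This preserves 2-connectivity and adds $O(D/h+h^4)$ edges, which gives (a) and (b). Each resulting graph has $e^{o(D)}$ preimages, which gives (d).

For (c), suppose that $\alpha$ cells lie inside $A$. At least $\alpha/(2h)$ cells do not. By expansion, $\Omega(\alpha/h)$ of the latter are adjacent to $A$, and each of those contains a vertex of $\partial A$. Every cell partly covered by $A$ also contains such a vertex. Since cells have size at most $2h^2$, (c) follows. ∎

Fix one such family, transport it to each $S$, and take $G$ uniform in it. Note that $D^{h^{O(1)}}=n^{o(1)}$.

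**Small overlaps: $|Z\cap S|\le s/2$.** We first check that nontrivial terms have $\sigma\ge2$.

If $Z$ contains a root, Lemmas 4 and 5 give $h^4\le|Z\cap S|+|\partial Z|=O(h^3\sigma)$, so $\sigma\ge2$. If $Z$ contains no root and $\sigma\le1$, Lemma 4 gives $i=0$ and $O\setminus Z=\{1,2\}$. Then $\partial Z\cap S=\emptyset$, so $Z=\emptyset$ by (c), and the term is trivial.

The same lemmas give $w+t+i\le h^{O(1)}\sigma$. There are at most $(8D^2)^{t+i}$ configurations with $t+i$ pairs. By (7) and the bound on the law of $w$, the nontrivial terms contribute at most
$$\sum_{\sigma\ge2}D^{h^{O(1)}\sigma}K^{1-\sigma}=o(1).$$

**Large overlaps: $|Z\cap S|>s/2$.** Apply (c) to $S\setminus(Z\cup\partial Z)$, whose outside neighbours lie in $\partial Z$. This gives $|S\setminus Z|=|S'\setminus Z|=O(h^3\sigma)$. Hence all but $h^{O(1)}\sigma$ edges of $G$ and $G'$ are matched.

Given $(S,G)$, $w$ and $\sigma$, there are at most $n^{s-w}D^{h^{O(1)}\sigma}$ choices of $(S',G')$ and of the configuration. Each $(S',G')$ has probability at most $2\,s!\,n^{-s}/|\mathcal G|$. By (7) and (a), the total contribution is at most
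$$e^{o(D)}\,\frac{s!\,\nu^{-s}\lambda^{-D}}{|\mathcal G|}\sum_{\sigma\ge0}D^{h^{O(1)}\sigma}K^{1-\sigma}.$$
The sum is $O(K)=e^{o(D)}$. By (d), Stirling's formula and the choice of $s$, the whole expression is at most
$$e^{o(D)}\Big(\frac{ez^2e^{-2\psi(z)/u}}{D\lambda^2}\Big)^{D/2}=e^{o(D)}(1+\varepsilon)^{-D}=o(1).$$

### B.4 Regime III

Put $m=n/K$. The assumption $K\le n^{6/7}$ gives $m\ge n^{1/7}$ and $\ell\le5\log m$. Set
$$\theta=\frac{\varepsilon\wedge1}{100},\qquad v=s+2=\Big\lfloor\frac D{(1+3\theta)\ell}\Big\rfloor,\qquad\eta=\frac{(1+2\theta)\ell}v.$$
Then $v\to\infty$, and $\lambda^2\ge e\eta$ for large $n$.

**The law of $G$.** Give each pair of $V$ other than $\{1,2\}$ an independent Poisson$(\eta)$ number of edges. Condition on three properties:

1. There are at most $D/2$ edges.
2. Every cut has at least $1-\theta$ times its expected number of edges.
3. Every $A$ with $1\le|A|\le v/2$ has $|\partial A|>300$.

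The first has probability tending to one. For a given set of size $a\le v/2$, the second fails with probability at most $e^{-\theta^2a\ell/6}$, and the third with probability at most $v^{300}e^{-a\ell/3}$. Since $\ell\gg\log v$, a union bound shows that all three hold with probability $1-o(1)$. After using them, we may thus drop the conditioning at the cost of a factor $1+o(1)$.

**Components.** Let $U$ be the graph of unpaired edges on $V\cup V'$, and let $c_0$ count its components that meet $O$. Any other component lies in $V\setminus O$ or in $V'\setminus O$. By property 2, at least $\ell/4$ edges leave it, and they all belong to irregular pairs. Hence
$$c\le c_0+16i/\ell.$$

Let $\mathcal P$ be the partition of $V$ induced by $U$, and let $a$ be the number of vertices outside its largest part. Define $y=w$ if $c_0=1$, and $y=w+2-c_0$ otherwise. Then $c_0-1\le a$ and $w\le a+y$.

Among the pairs of $V$ other than $\{1,2\}$, let $N_\times$ count those split by $\mathcal P$. Let $N_\circ$ count the unsplit ones inside $O$. Each vertex is separated from at least $a$ others, and $O$ meets $c_0$ parts. Therefore
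$$N_\times\ge a(v/2-1),\qquad N_\circ\le y(v+1)/2.\tag{8}$$

If $c_0\ge2$, then
$$a>v/2\quad\text{or}\quad y+i\ge300.\tag{9}$$
Indeed, suppose that $a\le v/2$ and apply property 3 to the complement of the largest part. Each of its neighbours is either one of the at most $y+1$ vertices of $O$ in the largest part, or is reached by an irregular edge.

**Summing over configurations.** Fix $S,S',\mathcal P$ and $i$. First select and remove the irregular pairs. By the factorial moment formula for Poisson variables, this costs at most $(2D^2)^i$, and the remaining graphs $G_0,G_0'$ are again independent Poisson graphs. Each irregular pair has weight at most $\sqrt{D/n}$.

Let $E_\times$ be the number of edges of $G_0$ split by $\mathcal P$. Property 2 gives $E_\times+i\ge(1-\theta)\eta N_\times$. We may therefore multiply each term by
$$\exp\big(E_\times+i-(1-\theta)\eta N_\times\big)\ge1.$$

All split edges of $G_0$ are matched, as are all split edges of $G_0'$ inside $O$. Keeping only these constraints, the expectation factorizes over the pairs of $V$. Let $g,g'$ be independent Poisson$(\eta)$ variables, and recall that $\lambda^2\ge e\eta$.

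* An unsplit pair inside $O$ gives $\mathbb E\sum_r\binom gr\binom{g'}rr!\,\lambda^{-2r}=e^{\eta^2/\lambda^2}\le e^{\eta/e}$.
* Any other unsplit pair gives $1$.
* A split pair inside $O$ gives $\mathbb E[\mathbf 1_{g=g'}\,g!\,(e/\lambda^2)^g]=e^{-2\eta+e\eta^2/\lambda^2}\le e^{-\eta}$.
* Any other split pair gives $\mathbb P(g=0)=e^{-\eta}$.

The factors attached to irregular pairs total $(2eD^2K^{16/\ell}\sqrt{D/n})^i\le n^{-i/3}$. By (8), the remaining exponential factor satisfies, for large $n$,
$$\exp\big(-(2-\theta)\eta N_\times+\eta N_\circ/e\big)\le\exp\big(-(1+\theta)a\ell+0.19\,y\ell\big).$$

**Conclusion.** Since $K/m=e^\ell$, we have
$$n^{-w}K^{w+c_0-1}\le m^{-y}e^{a\ell}\,m^{\mathbf 1\{c_0\ge2\}}.$$
Also $e^{0.19\ell}/m\le m^{-1/20}\le n^{-1/140}$. Given $a$ and $y$, there are at most $D^{2a}$ partitions $\mathcal P$ and at most $2^{a+y}$ values of $w$. The terms with $c_0=1$ therefore contribute at most
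$$\sum_{a,y,i\ge0}\big(2D^4e^{-\theta\ell}\big)^a\big(2D^2n^{-1/140}\big)^yn^{-i/3}=1+o(1).$$

The terms with $c_0\ge2$ contribute at most $m$ times the same sum restricted to (9). The part of the sum with $a>v/2$ is $e^{-\Omega(D)}$, and the part with $y+i\ge300$ is $O(n^{-2})$. Both are $o(1/m)$.

Thus $K\,\mathbb Ef^2\le1+o(1)$ in all three regimes, which proves Theorem 2. ∎
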